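# Universal multi-photon generation by an undriven $N$-level atom with lossless static coherent feedback: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when passive coherent feedback can make a single undriven atom emit an arbitrary multi-photon state. A ladder-type atom with $N\ge3$ levels starts in its highest level inside a cavity. The cavity is coupled to a lossless network of parallel delay loops and output waveguides joined by one constant coupler. The rotating-wave approximation is assumed, and no drive, switching or measurement is used. We prove that every state of $N-1$ photons, in any number of output waveguides, can be generated with fidelity arbitrarily close to one if and only if the lowest $N-1$ levels of the atom do not form a harmonic ladder. The designer chooses one pulse shape for each output waveguide, and neither the size of the network nor the waiting time is restricted. When the condition fails, as it does for every three-level atom, there is for each $\delta>0$ a target whose fidelity is at most $3/4+\delta$ for all networks and all pulse shapes.

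## I. Introduction

In coherent feedback control, a quantum system is steered by another quantum system without intermediate measurement [1]. One of the simplest controllers is a waveguide that returns emitted photons to their source after a delay. Such a loop can stabilize Rabi oscillations in a cavity [2], and its memory makes the dynamics with several photons difficult to compute [3], [4].

Ding and Zhang [5] considered an excited $N$-level atom in a cavity coupled to one or several parallel waveguides. They proposed this network as a multi-photon source tuned by the feedback loop, and studied whether the photons leave the cavity and how they spread over the waveguides. Their proposal raises a synthesis problem: *which multi-photon states can the atom emit if we are free to design the static linear network around it?*

Established schemes for generating general photonic states rely on time-dependent control, applied to an atom in a cavity [6], a sequential emitter [7], atomic ensembles [8], or an emitter with delayed feedback [9]. For undriven emitters, recent exact results describe multi-excitation bound states [10], [11]. The closest work is that of Levy-Yeyati, Lanuza, Ramos and González-Tudela [12], who solved the decay of a three-level ladder into a bath with arbitrary spectral density. These works compute the behavior of a given environment. We know of no earlier criterion for an undriven atom to be able to emit every state.

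In this paper we give such a criterion, for lossless networks with freely chosen output pulses. The atom is a universal source exactly when an anharmonicity occurs *below its highest level*. Thus a generic atom with at least four levels can emit Fock, NOON, GHZ and all other $(N-1)$-photon states with arbitrarily small error, whereas no three-level atom is universal. We use the full multi-excitation Schrödinger equation, not the reduced delay equations of [5], and we allow closed loops joined by a general unitary coupler.

The proof uses several known ideas: outgoing subspaces [13], impedance matching [14], perturbative gadgets [15], and frequency sets with prescribed resonances [16]. Two difficulties are specific to this problem. The many-photon output band must be matched to a reservoir without entangling the frequencies of the photons. Also, the emitted photons must not interact through the atom that produces them.

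Section II presents the model and the main theorem. Section III proves necessity, Section IV proves sufficiency, and Section V concludes. The perturbative construction is in the appendices. We set $\hbar$ and the propagation speed to 1.

## II. Coherent feedback of an $N$-level atom with parallel waveguides

### A. The model and the main result

Let $n=N-1\ge2$. The atom has Hamiltonian and lowering operator
$$H_A=\sum_{m=0}^nE_m|m\rangle\langle m|,\qquad S=\sum_{m=1}^n\gamma_m|m-1\rangle\langle m|,$$
where $E_0=0$, $\omega_m=E_m-E_{m-1}$ and $\gamma_m>0$. The cavity has a fixed frequency $\omega_c$ and a fixed coupling rate $\kappa>0$.

A *network* consists of $W'$ loops of equal delay $\tau$, $W$ open waveguides, and a constant unitary coupler $U$ of size $W'+W$. The cavity sits at the end of the first loop. Without the atom, a single photon obeys
$$\dot\alpha(t)=-(i\omega_c+\tfrac\kappa2)\alpha(t)-\sqrt\kappa\,y_1(t-\tau),\qquad
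\begin{bmatrix}y(t)\\ o(t)\end{bmatrix}=U\begin{bmatrix}y(t-\tau)+\sqrt\kappa\,\alpha(t)e_1\\ \iota(t)\end{bmatrix}.\tag{1}$$
Here $\alpha$ is the cavity amplitude, $y$ is the field entering the loops, and $\iota,o$ are the open inputs and outputs. These equations conserve probability and define a unitary group $e^{-iht}$ on the one-photon space $\mathcal K$. With $\chi\in\mathcal K$ the cavity mode, the total Hamiltonian is
$$H=H_A+d\Gamma(h)+S\,a^\dagger(\chi)+S^\dagger a(\chi),\tag{2}$$
where $d\Gamma$ denotes second quantization. It conserves the excitation number $\mathcal N$, and the coupling is bounded in each sector. The initial state is $|n\rangle$ with all modes empty.

Let $\mathcal O=L^2(\mathbb R_+;\mathbb C^W)\subset\mathcal K$ describe photons in the output waveguides. A *target* is a unit vector $\Phi=(\Phi_{\mathbf m})$ indexed by occupation patterns $\mathbf m\in\mathbb N^W$ with $|\mathbf m|=n$. Given a normalized pulse $u_w$ in each output waveguide, put
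$$\Phi[u]=\sum_{\mathbf m}\Phi_{\mathbf m}\prod_w\frac{a^\dagger(u_w)^{m_w}}{\sqrt{m_w!}}\,|0\rangle .$$

**Definition 1.** The *attainable fidelity* of $\Phi$ is
$$\mathcal F(\Phi)=\sup\big|\langle\Phi[u],e^{-iHT}|n\rangle\big|^2,\tag{3}$$
where the supremum is over $\tau,W',U$, the time $T\ge0$ and the pulses.

After time $T$ the target propagates freely and the overlap stays constant, so no timing is needed to release it.

**Definition 2.** The levels $0,\dots,m$ form a *harmonic ladder* if $\omega_j=\omega_1$ and $\gamma_j=\sqrt j\,\gamma_1$ for all $j\le m$. Let $r$ be the least $m$ for which this fails, and put $r=n$ if it never fails.

**Theorem 1.** *Let $N\ge3$, $\omega_c\in\mathbb R$ and $\kappa>0$.*

1. *If $r<n$, then $\mathcal F(\Phi)=1$ for every $W$ and every target $\Phi$.*
2. *If $r=n$, then for every $\delta>0$ there are $W$ and a target with $\mathcal F(\Phi)\le\frac34+\delta$.*

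Every three-level atom has $r=n=2$. The resonant four-level atom with equal couplings simulated in [5] has $r=2<n=3$, so it is universal. The same holds for a Kerr ladder with $N\ge4$ and nonzero anharmonicity.

**Remark 1.** The freedom to use different pulses in different waveguides cannot be removed. All photons lie in the span of the modes $e^{-iht}\chi$. Hence the outgoing amplitude is a scalar function of the frequencies times a product $\zeta(x_1)\otimes\cdots\otimes\zeta(x_n)$ of vectors in $\mathbb C^W$. If $u_1=u_2$, the Cauchy–Schwarz inequality bounds the fidelity of the NOON state $(|n,0\rangle+|0,n\rangle)/\sqrt2$ by $1/2$. Our construction uses pulses with nearly disjoint spectra.

We write $H^0$ for the Hamiltonian obtained by replacing the atom with the harmonic ladder determined by $\omega_1,\gamma_1$, and set
$$\lambda=\frac{\gamma_r}{\sqrt r\,\gamma_1},\qquad \ell(E)=E-E_r-\lambda^2(E-r\omega_1).\tag{4}$$

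### B. Realization of linear environments by delay loops

A *linear environment* is any quadruple $(\mathcal K,h,\chi,\mathcal O)$ with the following properties: $h$ is self-adjoint, $0<\|\chi\|\le1$, $\chi\perp\mathcal O$, and for $t\ge0$ the group $e^{-iht}$ acts on $\mathcal O\cong L^2(\mathbb R_+;\mathbb C^W)$ as the right shift. Every network is a linear environment.

**Proposition 1.** *The supremum (3) is unchanged if it is taken over all linear environments.*

*Proof.* Let $k(t)=\langle\chi,e^{-iht}\chi\rangle$. By the shift property, the projection of $e^{-iht}\chi$ on $\mathcal O$ is $s\mapsto o(t-s)1_{s<t}$ for some $o$ with $\|o\|_{L^2}\le1$.

Fix $T$ and $u$, and expand the overlap in (3) in a Dyson series. Its $j$th term is bounded by $(CT)^j/j!$, uniformly in the environment. By Wick's rule, this term is a finite sum of integrals of fixed bounded functions times products of factors $k(t_p-t_q)$ and $\langle u_w,e^{-ih(T-t_l)}\chi\rangle$. Each time variable occurs in exactly one factor. The overlap is therefore continuous under weak-$*$ convergence of $k$ in $L^\infty$ and weak convergence of $o$ in $L^2$. Both follow from pointwise convergence of the Laplace transforms $\hat k,\hat o$.

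For $\operatorname{Re}s>0$ let $X=(s+ih)^{-1}\chi$. Then $\operatorname{Re}\hat k=\operatorname{Re}s\,\|X\|^2$. Projecting $X$ on $\chi$ and on $\mathcal O$ gives
$$\|X\|^2\ge|\hat k|^2+\|\hat o\|^2/(2\operatorname{Re}s).$$
Thus $Z=1/\hat k-s-i\omega_c$ satisfies $2\operatorname{Re}Z\ge\|\hat o/\hat k\|^2$. Equivalently, the analytic column
$$\Theta(s)=\frac1{Z+\kappa/2}\begin{bmatrix}Z-\kappa/2\\ \sqrt\kappa\,\hat o/\hat k\end{bmatrix}\tag{5}$$
has norm at most one. Its first entry is never 1, and it determines $\hat k,\hat o$ continuously. For a network, solving (1) shows that $\Theta$ is the transfer function from the field leaving the cavity to the returning field and the outputs.

We use the matrix form of Carathéodory's theorem [17]: every analytic function on the unit disc with values in the square contractions is a locally uniform limit of transfer functions $U_{11}+zU_{12}(I-zU_{22})^{-1}U_{21}$ of finite unitary matrices. Apply it to $\Theta\big(\frac2\tau\frac{1-z}{1+z}\big)$, padded with zero columns. With $z=e^{-s\tau}$, the block $U_{22}$ is implemented by the loops $2,\dots,W'$, and the first loop multiplies the first entry by $z$. As $\tau\to0$ we have $z\to1$ and $\frac2\tau\frac{1-z}{1+z}\to s$. A diagonal sequence of networks therefore approximates $\Theta$ pointwise. ∎

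## III. Atoms whose lower levels are harmonic

**Proposition 2.** *Part 2 of Theorem 1 holds.*

*Proof.* Let $r=n$. In the $n$-excitation sector, $H$ and $H^0$ have the same compression $H_\perp$ to $|n\rangle^\perp$. They couple $|n\rangle$ to vectors $\lambda v$ and $v$, respectively. With $\Sigma(z)=\langle v,(z-H_\perp)^{-1}v\rangle$, the two Green functions of $|n\rangle$ are
$$G=(z-E_n-\lambda^2\Sigma)^{-1},\qquad G^0=(z-n\omega_1-\Sigma)^{-1}.$$

The closed span of the spaces $e^{iH_\perp t}\operatorname{Sym}^n\mathcal O$ can be identified with $\operatorname{Sym}^nL^2(\mathbb R;\mathbb C^W)$, where $H_\perp$ acts as the total frequency $E=x_1+\dots+x_n$. Let $\hat v$ be the component of $v$ in this space. By Duhamel's formula, the Abel mean of $e^{iH_\perp t}\Pi_\perp e^{-iHt}|n\rangle$ with parameter $\varepsilon$ is $\lambda G(H_\perp+i\varepsilon)v$, where $\Pi_\perp$ projects on $|n\rangle^\perp$. Its component in this space has norm at most one and converges almost everywhere. It therefore converges weakly to $\Psi=\lambda G(E+i0)\hat v$.

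The overlap in (3) equals $\langle e^{iH_\perp T}\Phi[u],\Psi\rangle$, because it is constant after time $T$. For $H^0$ the excitations are independent, so $G^0\hat v=\xi^{\otimes n}$ for a one-photon amplitude $\xi$. Hence
$$\Psi=F(E)\,\xi^{\otimes n},\qquad F=\frac{\lambda}{\lambda^2+\ell\,G^0},\qquad\|\Psi\|\le1.\tag{6}$$
For $n=2$ this is Eqs. (25)–(26) of [12]. Since $\operatorname{Im}G^0\le0$,
$$\varsigma(E)\operatorname{Im}F(E)\ge0\quad\text{a.e.},\tag{7}$$
where $\varsigma=1$ if $\ell\ge0$ and $\varsigma=-1$ otherwise. The function $\varsigma$ changes sign at most once.

Take $W=2q+1$ and
$$\Phi=\frac1q\sum_{i,j=1}^qe^{i\theta_{ij}}\,|1_i,\,1_{q+j},\,(n-2)_W\rangle .$$
Absorb the time $T$ into the pulses. Draw independent frequencies $X_i\sim|u_i|^2$ and $Y_j\sim|u_{q+j}|^2$, and $n-2$ further frequencies from $|u_W|^2$ with sum $E'$. For every $\zeta\in\mathbb C$, (6) gives
$$\|\Phi[u]-\zeta\Psi\|^2\ge\mathbb E\,\frac1{q^2}\sum_{i,j}\big|e^{i\theta_{ij}}-F(X_i+Y_j+E')\,\alpha_i\beta_j\big|^2 .$$
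Here $\alpha_i,\beta_j$ are random scalars containing the ratios $\xi_w/u_w$ and the constant factors. By (7), the right side is at least the minimum of
$$\frac1{q^2}\sum_{i,j}\min\{0,\ \varsigma_{ij}\sin(\theta_{ij}-a_i-b_j)\}^2$$
over all angles $a_i,b_j$ and all sign patterns in which each row changes sign at most once in some common ordering of the columns. There are at most $q!\,(2q+2)^q$ such patterns.

Choose the $\theta_{ij}$ independently and uniformly. For fixed angles and signs, the summands are independent, lie in $[0,1]$ and have mean $1/4$. Rounding the angles to multiples of $2\pi/q$ costs $O(1/q)$ and leaves $e^{O(q\log q)}$ cases. By Hoeffding's inequality, each case falls below $1/4-\delta/2$ with probability at most $e^{-q^2\delta^2/2}$. For large $q$, some choice of $\theta$ therefore makes the minimum at least $1/4-\delta$. Minimizing over $\zeta$ and using $\|\Psi\|\le1$ gives $\mathcal F(\Phi)\le3/4+\delta$. ∎

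## IV. Atoms with an anharmonic lower level

We first generate the target in a reference model that emits all $n$ photons in one step. We then embed that model in the atom and its environment.

### A. Impedance matching in a reference model

On $\mathbb C^d\oplus\operatorname{Sym}^nL^2(\mathbb R;\mathbb C^W)$ consider
$$H_{\rm ref}=A\oplus\mathsf E+|v\rangle\langle\xi^{\otimes n}|+|\xi^{\otimes n}\rangle\langle v|,\qquad\mathsf E=d\Gamma(x),\tag{8}$$
where $x$ is the frequency. Under $e^{-ixt}$, a photon moves to the right in the position representation.

**Proposition 3.** *For every target $\Phi$ and $\varepsilon>0$ there exist*

- *a real symmetric matrix $A$ and orthogonal real vectors $v\ne0$ and $\psi$, with $\|\psi\|=1$;*
- *a normalized Schwartz function $\xi$ with position support in some interval $[-D,D]$;*
- *a time $T_*$ and pulses $u_w$ with position support in $[D,\infty)$,*

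*such that $|\langle\Phi[u],e^{-iH_{\rm ref}T_*}\psi\rangle|>1-\varepsilon$.*

*Proof.* Below, $\approx$ denotes a norm error of at most $C\varepsilon$, where $C$ depends only on $n$ and $W$.

*Step 1: the output band.* Let $q(x)=\frac1{2n}x^{1/(2n)-1}$ on $(0,1)$, and $q=0$ elsewhere. Put $x_w=(n+1)^w$ and $\xi_w(x)=(q(x-x_w)/W)^{1/2}$. Let $\rho$ be the spectral density of $\mathsf E$ in $\xi^{\otimes n}$, and let $G_\rho(E)=\int\rho(E')\,dE'/(E-E'+i0)$.

The pattern $\mathbf m$ contributes to $\rho$ a multiple of $q^{*n}(E-E_{\mathbf m})$, where $E_{\mathbf m}=\sum_wm_wx_w$. The $E_{\mathbf m}$ are distinct multiples of $n+1$, so these contributions have separated supports. For $0<E-E_{\mathbf m}<1$, the beta integral gives the first formula in
$$\rho(E)=C_{\mathbf m}(E-E_{\mathbf m})^{-1/2},\qquad G_\rho(E)=-i\pi\rho(E)+O(1)\quad(E\downarrow E_{\mathbf m}).\tag{9}$$
The second holds because the principal value of $\int_0^\infty s^{-1/2}(E-s)^{-1}ds$ vanishes for $E>0$.

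Define the isometry $I\phi=(\phi/\sqrt\rho)(\mathsf E)\,\xi^{\otimes n}$ on $L^2(\{\rho>0\})$, and normalized pulses $u^\Lambda_w\propto e^{-\Lambda x}\xi_w$. An exponential of the total frequency factorizes, so
$$\Phi[u^\Lambda]=I\sum_{\mathbf m}\Phi_{\mathbf m}\,\phi^\Lambda(\cdot-E_{\mathbf m}),\qquad\phi^\Lambda\propto e^{-\Lambda E}\sqrt{q^{*n}} .$$
The nonnegative unit vector $\phi^\Lambda$ concentrates at $0$ as $\Lambda\to\infty$.

*Step 2: a matched continuum.* For small $c>0$ put $l_{\mathbf m}=(\pi cC_{\mathbf m})^2/(E_{\mathbf m}^2-1)$ and
$$G_\sigma(z)=\frac c{\sqrt{z^2-1}}\prod_{\mathbf m}\Big(\frac{z-E_{\mathbf m}}{z-E_{\mathbf m}-l_{\mathbf m}}\Big)^{1/2},\tag{10}$$
with $G_\sigma\sim c/z$ at infinity. Its upper boundary value is $-i\pi\sigma$, with $\sigma>0$, on the bands $(-1,1)$ and $(E_{\mathbf m},E_{\mathbf m}+l_{\mathbf m})$, and is real elsewhere. By Cauchy's formula, $G_\sigma$ is the Stieltjes transform of $\sigma$.

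As $E\downarrow E_{\mathbf m}$, we have $\pi^2\sigma\rho\to1+O(c^2)$. Choose $c$ and then $\delta$ so small that, on every interval $(E_{\mathbf m},E_{\mathbf m}+\delta)$,
$$|G_\sigma G_\rho+1|<\varepsilon,\qquad|\mathsf t+i|<\varepsilon,\qquad\text{where }\ \mathsf t=\frac{-2\pi i\sqrt{\sigma\rho}}{1-G_\sigma G_\rho}.$$
Choose $\Lambda$ large and a real unit vector $\phi_0\in C_c^\infty(0,\delta)$ with $\phi_0\approx\phi^\Lambda$. Put $\phi=\sum\Phi_{\mathbf m}\phi_0(\cdot-E_{\mathbf m})$.

Consider (8) with $\mathbb C^d$ replaced by $L^2(\mathbb R)$, with $A$ multiplication by $E$, and with $v=\sqrt\sigma$. Define the smooth, compactly supported functions
$$\hat j=\sqrt\sigma\,\phi/(1-G_\sigma G_\rho),\qquad\hat a=G_\rho\hat j,$$
and let $j(t)=\int\hat je^{-iEt}dE$, and likewise $a(t)$. Set
$$\psi_1(t)=e^{-iEt}\Big(\phi-i\sqrt\sigma\int_{-\infty}^te^{iEs}a(s)\,ds\Big),\qquad
\psi_2(t)=-iI\Big(\sqrt\rho\,e^{-iEt}\int_{-\infty}^te^{iEs}j(s)\,ds\Big).$$
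Fourier transformation shows that $\langle v,\psi_1\rangle=j$ and $\langle\xi^{\otimes n},\psi_2\rangle=a$. Thus $(\psi_1,\psi_2)$ solves the Schrödinger equation. Its incoming asymptote is $(\phi,0)$, and its outgoing asymptote is
$$\Big(\frac{1+G_\sigma G_\rho}{1-G_\sigma G_\rho}\,\phi,\ I(\mathsf t\phi)\Big)\approx(0,-i\Phi[u^\Lambda]).$$

*Step 3: release of the photons.* Take normalized $u_w'\in C_c^\infty(x_w,x_w+1)$ with $u_w'\approx u_w^\Lambda$. Let $\xi_D$ be the normalized convolution of $\xi$ with $D\varphi(D\,\cdot)$, where $\int\varphi=1$ and $\varphi$ has a smooth Fourier transform supported in $[-1,1]$.

Then $\xi_D\to\xi$ in $L^2$, and $\xi_D$ stays bounded in $C^1$ on the supports of the $u_w'$. Integration by parts gives $\langle\xi_D^{\otimes n},e^{-i\mathsf Et}\Phi[u']\rangle=O(t^{-n})$, uniformly for large $D$. This bound is integrable. By Duhamel's formula, the state $e^{-i\mathsf ET_1}\Phi[u']$ thereafter evolves freely, up to an error $\varepsilon$, if $T_1$ is large.

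Choose $T_1$ also so large that the asymptotes in Step 2 are reached at times $\pm T_1$ up to $\varepsilon$, and that
$$\int_{|t|\ge T_1}\vartheta(t)\,dt<\varepsilon,\qquad\vartheta(t)=\sum_{\mathbf m}\Big|\int_{E_{\mathbf m}}^{E_{\mathbf m}+\delta}\sqrt\sigma\,\phi\,e^{-iEt}dE\Big|.$$
Next choose $D$ so large that replacing $\xi$ by $\xi_D$ changes the evolution on $[-T_1,T_1]$ by less than $\varepsilon$. Finally choose $T_2\ge T_1$ so large that $e^{-ixT_2}u_w'\approx u_w$ for normalized pulses supported beyond $D$. With $\xi_D$ in place of $\xi$, we obtain
$$e^{-iH_{\rm ref}(T_1+T_2)}\,e^{iET_1}\phi\approx-i\Phi[u].\tag{11}$$
This remains true if $v$ is replaced by a sufficiently close continuous function that has compact support in the bands and equals $\sqrt\sigma$ on $\operatorname{supp}\phi$.

*Step 4: a finite real reservoir.* In the band $\mathbf m$ take the grid $E_k=(\pi k-\arg\Phi_{\mathbf m})/T$. In $(-1,1)$, and when $\Phi_{\mathbf m}=0$, take $E_k=\pi k/T$. Set
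$$A=\operatorname{diag}(E_k),\qquad v_k=\sqrt{\pi/T}\,v(E_k),\qquad\psi_k=\sqrt{\pi/T}\,e^{iE_kT}\phi(E_k).$$
The choice of grid makes $\psi$ real. Poisson summation gives
$$|\langle v,e^{-iAt}\psi\rangle|\le\sum_{l\in\mathbb Z}\vartheta(t-T+2lT).$$
The integral of the right side over $[0,T-T_1]$ is less than $\varepsilon$. Hence the state at time $T-T_1$ is, up to $\varepsilon$, the sampled function $e^{iET_1}\phi$.

Identify samples with step functions. As $T\to\infty$, the evolution on the remaining interval of fixed length $T_1+T_2$ converges to (11). Moreover, $\|\psi\|\to1$ and $\langle v,\psi\rangle\to0$. A vanishing real correction therefore makes $\psi$ normalized and orthogonal to $v$. Take $T_*=T+T_2$ and rescale $\varepsilon$. ∎

### B. Embedding the reference model

A *plant* is the atom together with finitely many modes, having real frequencies $\nu_i$ and real couplings $g_i$:
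$$H_P=H_A+\sum_i\nu_ia_i^\dagger a_i+\sum_ig_i(Sa_i^\dagger+S^\dagger a_i).\tag{12}$$
For a mode $b$, let $b^m$ be the normalized state with $m$ photons in $b$ and no other excitation.

**Proposition 4.** *Suppose $r<n$. Let $A,v,\psi$ be as in Proposition 3, and let $A_*=A+|v\rangle\langle\beta|+|\beta\rangle\langle v|$ on $\mathbb C^d\oplus\mathbb C\beta$. For every $\varepsilon>0$ there are a plant with $0<\sum g_i^2\le1$, a mode $b$ of that plant, and numbers $\omega\in\mathbb R$, $\eta>0$, such that $\mathsf K=H_P-\omega\mathcal N$ has the following properties.*

1. *For $0\le m<n$ there is an $m$-excitation vector $\varphi_m$ with $\|\varphi_m-b^m\|\le\varepsilon$ and $\|\mathsf K\varphi_m\|\le\varepsilon\eta$.*
2. *There are a linear map $J$ and an isometry $J_0$ from $\mathbb C^d\oplus\mathbb C\beta$ into the $n$-excitation sector with*
$$\|J-J_0\|\le\varepsilon,\qquad\|\mathsf KJ-\eta JA_*\|\le\varepsilon\eta .$$
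*Moreover, $J_0\beta=b^n$, the states in $J_0\mathbb C^d$ have no photon in $b$, and $\|J_0\psi-|n\rangle\|\le\varepsilon$.*

*Proof.* See Appendix B. ∎

### C. Proof of part 1 of Theorem 1

Fix the data of Proposition 3, and apply Proposition 4 with a much smaller tolerance $\varepsilon'$. Identify the mode $b$ with $\xi\in L^2(\mathbb R;\mathbb C^W)$, and define
$$h=\operatorname{diag}(\nu_i)_{i\ne b}\oplus\big(\omega+\eta x+(\nu_b-\omega)|\xi\rangle\langle\xi|\big),\qquad\chi=(g_i)_{i\ne b}\oplus g_b\xi .$$
A photon supported beyond $D$ remains orthogonal to $\xi$ and moves freely. After rescaling position and absorbing the carrier phase, these photons form an outgoing subspace $\mathcal O$. Thus we have a linear environment.

Its state space is the $n$-excitation sector of the tensor product of the plant and the Fock space over $\xi^\perp$. On this space, $H-n\omega=\mathsf K+\eta\mathsf E$. Extend $J$ and $J_0$ to the whole reference space by
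$$J(b^m\otimes\Xi)=\varphi_m\otimes\Xi,\qquad J_0(b^m\otimes\Xi)=b^m\otimes\Xi,$$
for $m<n$ and $\Xi\in\operatorname{Sym}^{n-m}\xi^\perp$.

Write $\mathsf E=\mathsf E_\perp+Y$, where $\mathsf E_\perp$ is the second quantization of the compression of $x$ to $\xi^\perp$. The operator $Y$ is bounded because $x\xi\in L^2$. We have $\mathsf E_\perp J=J\mathsf E_\perp$ and $YJ_0=J_0Y$, so
$$\|(H-n\omega)J-\eta JH_{\rm ref}\|\le(1+2\|Y\|)\,\varepsilon'\eta .$$
Duhamel's formula at time $T_*/\eta$ shows that the overlap with $\Phi[u]$ has modulus at least $1-\varepsilon-C\varepsilon'$. The constant $C$ depends only on the reference model. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. Proposition 1 gives $\mathcal F(\Phi)=1$. ∎

## V. Conclusion

In a lossless static network with freely chosen output pulses, an undriven ladder atom can approximate every $(N-1)$-photon state exactly when its lowest $N-1$ levels are not harmonic. An anharmonicity confined to the highest level restricts the phases of the emitted state. An anharmonicity at any lower level lets the network arrange resonances among multi-photon states and so build an arbitrary emitting reservoir.

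The construction uses widely separated scales, and we give no useful bound on the number of loops or the emission time. Such bounds, the effect of loss, and the exact set of attainable states when $r=n$ remain open.

## Appendix A: Weakly coupled modes and the initial plant

Assume $r<n$, so that $\ell\not\equiv0$. For a plant with vacuum $\Omega$, let $H_k$ and $H_k^0$ be the $k$-excitation blocks of (12) and of its harmonic version. Let $R_k(E)=(E-H_k)^{-1}$, and define $R_k^0$ likewise. The blocks agree for $k<r$. Define the nonzero rational functions
$$\mathsf e(\nu)=\gamma_1\langle1|R_1(\nu)|1\rangle,\qquad
\mathsf u(E)=\frac{-\ell(E)}{\lambda^2+\ell(E)\langle r|R^0_r(E)|r\rangle}.\tag{13}$$
For a simple eigenvector $\psi_0$ of $H_n$, and frequencies whose sum is its eigenvalue, define
$$M(\nu_1,\dots,\nu_n)=\sum_{\pi\in\mathfrak S_n}\big\langle\psi_0,\,S^\dagger R_{n-1}(\nu_{\pi(1)}+\dots+\nu_{\pi(n-1)})\,S^\dagger\cdots R_1(\nu_{\pi(1)})\,S^\dagger\Omega\big\rangle.\tag{14}$$

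We repeatedly *eliminate* states. Let $\mathsf K$ be Hermitian and $\Pi$ a projection such that $\mathsf K_\perp=\Pi^\perp\mathsf K\Pi^\perp$ is invertible on the range of $\Pi^\perp$. The *lift* is $\mathsf V=\Pi-\mathsf K_\perp^{-1}\Pi^\perp\mathsf K\Pi$. Then $\mathsf A=\mathsf K\mathsf V$ is the Schur complement on the range of $\Pi$, and $\mathsf V^*\mathsf K=\mathsf A\Pi$. The kernels of $\mathsf K$ and $\mathsf A$ have equal dimension, and successive eliminations compose.

Now add new modes with small couplings $g$ to a fixed plant. Call a state *resonant* if it has the energy under consideration at $g=0$, and eliminate all other states. In our applications, the resonant states are $\psi_0$ and Fock states of the new modes with the plant in $\Omega$. We identify each with its occupation vector $u$, which is zero for $\psi_0$. Write $g^u=\prod g_i^{u_i}$. A state lies *between* $u$ and $u'$ if each of its occupation numbers does.

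**Lemma 1.** *The matrix $\mathsf A$ is analytic in the couplings, frequencies and energy, and $\mathsf A_{uu'}=g^{|u-u'|}\mathsf a_{uu'}$ with $\mathsf a_{uu'}$ analytic. In (a) and (b), assume that no other resonant state lies between the two states.*

*(a) If $u$ has $n$ photons in distinct modes, then $\mathsf a_{\psi_0u}$ at $g=0$ is $M$ evaluated at their frequencies.*

*(b) Suppose $u'$ arises from $u$ by exchanging $r$ photons of total frequency $E\notin\operatorname{spec}H_r^0$. Then $\mathsf a_{uu'}$ at $g=0$ is a positive multiple of $\mathsf u(E)\prod\mathsf e(\nu_i)$, with the product over the $2r$ photons involved.*

*(c) For generic frequencies, the eigenvalue $\epsilon(u)$ continuing a Fock state is a linear function of $u$, plus terms of degree at least $2r$ in $g$. Among the latter, the coefficient of $g^{2\mathbf s}$, $|\mathbf s|=r$, is a positive multiple of $\mathsf u(\mathbf s\cdot\nu)\prod\mathsf e(\nu_i)^{2s_i}$ if $\mathbf s\le u$, and is zero otherwise.*

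*Proof.* The Neumann series expresses $\mathsf A_{uu'}$ as a sum over sequences of absorptions and emissions. Each move in mode $i$ carries a factor $g_i$. This proves divisibility and (a).

A sequence that never places $r$ excitations in the plant has the same value as for the harmonic plant. Up to length $2r$, the only other sequences consist of $r$ absorptions followed by $r$ emissions.

Let $\mathsf D=1+(\lambda-1)|r\rangle\langle r|$. We have $S^\dagger=\mathsf DS^{0\dagger}$ on the $(r-1)$-excitation sector, and
$$E-H_r=\mathsf D\big(E-H_r^0+\lambda^{-2}\ell(E)|r\rangle\langle r|\big)\mathsf D.$$
The rank-one resolvent formula therefore gives
$$SR_rS^\dagger-S^0R_r^0S^{0\dagger}=\mathsf u(E)\,S^0R_r^0|r\rangle\langle r|R_r^0S^{0\dagger}.\tag{15}$$
In the harmonic plant, the sum over orders of absorption is the product of the one-photon responses. Its component along $|r\rangle$ is $\sqrt{r!}\prod\mathsf e(\nu_i)$. Thus the stated coefficients are the differences from the harmonic plant.

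In the harmonic plant, eigenvalues are linear in the occupations, which proves (c). Its coefficient in (b) is zero. To see this, take $2r$ generic frequencies with equal incoming and outgoing sums. Retune one of them so that the two dressed Fock states have the same energy. Both are exact eigenvectors, so their $2\times2$ Schur complement vanishes. The coefficient is rational in the frequencies, so it also vanishes for the frequencies in (b). ∎

**Lemma 2.** *There are plants with arbitrarily small $\sum g_i^2$ and a simple eigenvalue $n\omega_0$ of $H_n$, with real unit eigenvector $\psi_0$ arbitrarily close to $|n\rangle$, such that:*

*(a) $M$ is not identically zero on $\sum\nu_i=n\omega_0$;*

*(b) $k\omega_0\notin\operatorname{spec}H_k\cup\operatorname{spec}H^0_k$ for $1\le k<n$, and $\mathsf e(\omega_0)\,\mathsf u(r\omega_0)\ne0$.*

*Proof.* First couple one mode of large frequency $\nu$, with small coupling $g$. Let $E_m'$ continue $E_m$, and let $w^*$ be the word with letters $E_m'-E_{m-1}'$, $1\le m\le n$.

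We claim that $\nu$ can be chosen so that $w^*$ is not a palindrome for small $g\ne0$. Otherwise $E_m'+E_{n-m}'=E_n'$ identically in $g$ and in large $\nu$. Put $\Gamma_m=\gamma_m^2$, $\Gamma_0=0$ and $d_m=\Gamma_m-\Gamma_{m-1}$. The coefficient of $g^2$ in $E_m'$ is $\Gamma_m/(\omega_m-\nu)$. Comparing poles, whose residues have one sign, shows that all $\omega_m$ are equal and that $\Gamma_m+\Gamma_{n-m}=\Gamma_n$. In particular, $d_m=d_{n+1-m}$. The coefficient of $g^4$ is then $-\Gamma_md_m/(\omega_1-\nu)^3$, so
$$\Gamma_m(d_m-d_1)+\Gamma_{n-m}(d_{m+1}-d_1)=0,\qquad1\le m<n.$$
Induction gives $d_m=d_1$ for all $m$. The ladder is then harmonic, a contradiction.

Expanding (14) in eigenvectors gives $M=\sum_w\kappa_wM_w$. Here $w$ runs over words of $n$ successive transition frequencies, and
$$M_w=\sum_\pi\prod_{m=1}^{n-1}\Big(\sum_{i\le m}(\nu_{\pi(i)}-w_i)\Big)^{-1}.$$
We have $\kappa_{w^*}\ne0$. Every other word in the sum has a partial sum of order $\nu$, so it is not a rearrangement of $w^*$. On the hyperplane $\sum\nu_i=\sum w_i$,
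$$\operatorname{Res}_{\nu_1=a}M_w=1_{w_1=a}M_{w_2\cdots w_n}-1_{w_n=a}M_{w_1\cdots w_{n-1}},$$
where $M_w=1$ for a single letter. Iterated residues are therefore the coefficients of $w$ in the brackets $[a_1,[a_2,\dots,[a_{n-1},a_n]]]$, which span the Lie polynomials of degree $n$.

Duchamp and Thibon [18] proved that a word of length at least two occurs in some Lie polynomial over $\mathbb Z$ unless it is a power of a letter or a palindrome of even length. Hence some iterated residue of $M$ is a nonzero multiple of $\kappa_{w^*}$. This proves (a) for this plant.

Property (b) holds if $\mathsf f(\omega_0)\ne0$, where
$$\mathsf f(\omega)=\ell(r\omega)\prod_i(\omega-\nu_i)\prod_{k=1}^{n-1}\det(k\omega-H_k)\det(k\omega-H_k^0)$$
and $i$ runs over all modes of the plant.

To achieve this, add $n$ more modes with a common small coupling $g'$. Choose their frequencies generically with sum $n\omega_0$ and $M\ne0$. Then vary the first of them, $\nu_1$, by at most a small $\delta$. Exactly two eigenvalues lie near $n\omega_0$. By Lemma 1(a), their Schur complement has a nonzero off-diagonal entry, so they never cross. The lower eigenvalue $\mathcal E(\nu_1)$ is thus analytic.

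At the left end of the interval, $\mathcal E\to n\omega_0-\delta$ as $g'\to0$. In that limit, $\mathsf f(\mathcal E/n)$ is a product of nonzero affine functions of $\delta$. Indeed, $\ell\not\equiv0$, and the other factors have slopes $m_1-k/n$ with $m_1\in\mathbb N$ and $0<k<n$. Hence $\mathsf f(\mathcal E/n)$ does not vanish identically along the branch, for small $\delta$ and then small $g'$.

Choose a point near the right end at which it is nonzero, and redefine $n\omega_0=\mathcal E$. There the eigenvector tends to $\psi_0$ as $g'\to0$. Property (a) persists by continuity at a generic tuple of frequencies. ∎

## Appendix B: Proof of Proposition 4

Fix a plant from Lemma 2 whose vector $\psi_0$ is within $\varepsilon$ of $|n\rangle$, and put $K=n-r\ge1$. Choose a real orthonormal basis $v/\|v\|,\psi,\zeta_1,\dots,\zeta_{d-2}$ in which $A$ is diagonal on the span of the $\zeta_j$. After an arbitrarily small change of $A$, both entries coupling each $\zeta_j$ to the first two basis vectors are nonzero.

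*Step 1: the resonant states.* Add modes $b,f_1,\dots,f_{K+1}$ and $c_j$. Add also disjoint sets of modes $P_j,Z_j$ of size $r-1$, and $Q,Z_j'$ of size $r$. Write $F=f_1\cdots f_{K-1}$, $e=f_K$ and $f=f_{K+1}$. Consider the following $n$-photon states.

| State | Photons |
|---|---|
| $\beta$ | $b^n$ |
| $y_j$, $1\le j\le K+1$, with $y=y_{K+1}$ | $b^{K+1-j}f_1\cdots f_j\,P_j$ |
| $y'$ | $F\,f\,Q$ |
| $z_j$, $1\le j\le d-2$ | $F\,e\,c_j\,Z_j$ |
| $z_j'$, $1\le j\le d-2$ | $F\,c_j\,Z_j'$ |

The *links* are the consecutive pairs in
$$\beta-y_1-\dots-y_K-y-z_j-z_j'-\psi_0,$$
together with the three pairs among $y,y',\psi_0$. Every link not involving $\psi_0$ exchanges $r$ photons.

The chain $y_1,\dots,y_K$ will make the conversion of $y$ into $\beta$ stronger than the interaction among the $b$ photons. The state $y'$ will cancel the direct coupling between $y$ and $\psi_0$. The pairs $z_j,z_j'$ will supply the levels $\zeta_j$.

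Choose frequencies generically, subject to $\nu_b=\omega_0$ and to each listed state having energy $n\omega_0$. A state in sector $m\le n$ can have energy $m\omega_0$ only if its occupation vector is a linear combination of the listed vectors.

Each listed state other than $\beta$ has *private* modes, namely $P_j,Q,Z_j$ or $Z_j'$, that occur in no other listed state. The coefficients of these states in the combination are therefore nonnegative integers. The remaining excitation in the plant, say in sector $k$, must have energy $k\omega_0$. By Lemma 2(b), it is $\Omega$ or $\psi_0$. Thus the resonant states are:

- $\psi_0$ and $b^m$;
- the listed states, with the number of $b$ photons adjusted to the sector;
- *composite states*, which contain the non-$b$ photons of two or more $y_j$, with repetition allowed, and otherwise only $b$ photons.

Counting photons shows that composite states involve only indices $j<K$. Each contains $f_1$ at least twice. It follows that no resonant state lies strictly between the ends of a link.

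The first link exchanges the energy $r\omega_0$. All other exchanged energies and all frequencies other than $\nu_b$ are generic, as are the frequency tuples of $y,y',z_j'$ on the shell. By Lemmas 1 and 2, every link has $\mathsf a_{uu'}\ne0$ at $g=0$.

Let $\mathsf A^{(m)}$ be the Schur complement of $\mathsf K=H_P-\omega\mathcal N$ on these resonant states in sector $m$, and write $\mathsf A=\mathsf A^{(n)}$. Select one private mode for each listed state other than $\beta$, and call it $p_j$ for $y_j$. Allow these frequencies, $\nu_b$ and $\omega$ to vary.

At $g=0$, the relevant diagonal entries are $\nu_b-\omega$, $n\omega_0-n\omega$ and $u\cdot\nu-n\omega$. By the implicit function theorem, we may impose $\mathsf A^{(1)}=0$ and take the entries $\mathsf A_{uu}$ as independent parameters near zero. Here $u$ runs over $\psi_0$ and the listed states other than $\beta$.

*Step 2: elimination of $y'$ and the composite states.* Call the modes in $F$, $Q$ and $P_j\setminus\{p_j\}$ *strong*, and all other new modes *weak*. For now, set the weak couplings to zero. All $\mathsf A^{(m)}$ are then diagonal, because distinct resonant states have distinct weak occupations.

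Set the diagonal parameters to zero, except that $\mathsf A_{y'y'}=g^{2Q}\delta$. Consider
$$\mathsf a_{\psi_0y}-\mathsf a_{\psi_0y'}\mathsf a_{y'y}/\delta.\tag{16}$$
When the strong couplings vanish, this has a simple zero $\delta\ne0$. Choose $\delta$ to be the analytic continuation of that zero.

Let $\hat y_j$ be the strong part of $y_j$. The diagonal entry of a composite state with multiplicities $k_j$ vanishes exactly when
$$\epsilon\Big(\sum_jk_j\hat y_j\Big)=\sum_jk_j\,\epsilon(\hat y_j).$$
This is not an identity in the strong couplings. Indeed, take $j$ with $k_j>0$, and let $\mathbf s$ consist of two $f_1$ photons and the $r-2$ modes of $P_j\setminus\{p_j\}$. By Lemma 1(c), $g^{2\mathbf s}$ occurs in the nonlinear part of the left side but not of the right side.

Fix small, nonzero, generic strong couplings. The composite states and $y'$ now have nonzero diagonal entries. Eliminate them, and call the resulting matrices $\mathsf B^{(m)}$, with $\mathsf B=\mathsf B^{(n)}$.

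These matrices are analytic in the weak couplings. Each entry $\mathsf B_{uu'}$ is the weak part of $g^{|u-u'|}$ times an analytic coefficient $\mathsf b_{uu'}$. At zero weak couplings, an eliminated state affects this coefficient only if its weak occupations lie between those of $u$ and $u'$. There are two cases to check.

- A composite state has two photons among the $p_j$. It could therefore affect only a link $y_jy_{j+1}$, but it has fewer $b$ photons than both ends.
- The only weak photon of $y'$ is $f$. It can therefore affect only a link that contains $y$ and whose ends share no weak mode. This is the link $\psi_0y$ alone.

Thus all the other remaining links keep nonzero coefficients, while $\mathsf b_{\psi_0y}$ is a nonzero multiple of (16). Since the zero of (16) is simple, we may use $\mathsf B_{uu}$ ($u\ne\beta$) and $\mathsf b_{\psi_0y}$ as independent parameters near zero.

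*Step 3: the interaction among $b$ photons.* We claim that the diagonal entry of $\mathsf B^{(m)}$ at $b^m$ is $O(g_b^{2r})$.

Since $\mathsf A^{(1)}=0$, the one-excitation Hamiltonian has an eigenvector $\tilde b=b+O(g_b)$ with eigenvalue $\omega$. The state $\varphi=\tilde b^{\otimes m}$ is an exact eigenvector of the harmonic plant. With $\mathsf V$ the total lift,
$$\langle b^m,\mathsf B^{(m)}\Pi\varphi\rangle=\langle\mathsf Vb^m,(H_P-H_P^0)\varphi\rangle .$$

In both $\varphi$ and $\mathsf Vb^m$, a component with $l$ excitations outside $b$ is $O(g_b^l)$. A nonzero matrix element of $H_P-H_P^0$ has at least $r$ such excitations on each side, unless it moves a $b$ photon. In that case it has at least $r$ on one side and $r-1$ on the other, and it carries a factor $g_b$. The right side is therefore $O(g_b^{2r})$. On the left, every resonant state other than $b^m$ has at least $r$ fewer $b$ photons and contributes $O(g_b^{2r})$. The claim follows.

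*Step 4: the remaining scales.* Set $g_f=g_{p_j}=\mu$ and $g_e=\mu^3$, with $\mu$ small and fixed. Let $t\to0$, and put
$$g_b=t,\qquad\mathsf B_{y_jy_j}=\Delta=t^{1-1/(2K)}\quad(j\le K),\qquad\eta=c\,t^{r+1/2},$$
$$g_{c_j}=\eta^{2/3},\qquad g^{Z_j}=\alpha_j\eta^{1/3},\qquad g^{Z_j'}=\alpha_j'\eta^{1/3}.$$
Within each set $Z_j$ or $Z_j'$, the couplings have equal moduli. The constants $c>0$ and $\alpha_j,\alpha_j'\ne0$ are chosen below.

An entry of $\mathsf B$ that changes the number of $b$ photons by $l$ is $O(t^l)$. The states $y_1,\dots,y_K$ have distinct numbers of $b$ photons, and $t\ll\Delta$. We can therefore eliminate them by a Neumann series. Call the result $\mathsf S$.

Between states without $b$ photons, $\mathsf S-\mathsf B=O(t^2/\Delta)=o(1)$. This difference is $o(\eta)$ if one of the states is a $z_j$ or $z_j'$.

The remaining parameters are
$$\theta=(\mathsf B_{\psi_0\psi_0},\ \mathsf B_{yy},\ \mathsf B_{\psi_0y},\ \mathsf B_{z_jz_j},\ \mathsf B_{z_j'z_j'}).$$
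Identify $\psi_0$ with $\psi$, and $y$ with $v/\|v\|$. We impose
$$\mathsf S_{uu'}=\eta A_{uu'}\quad(u,u'\in\{\psi_0,y\}),\qquad
\mathsf S_{z_jz_j}=\mathsf S_{z_j'z_j'}=\eta A_{\zeta_j\zeta_j}-\mathsf S_{z_jz_j'}.\tag{17}$$
These equations have the form $\theta=\mathcal G_t(\theta)$, where $\mathcal G_t$ is continuous and tends uniformly to zero on a fixed ball. Brouwer's theorem gives a solution, and this solution is $o(1)$. Consequently, each coefficient $\mathsf b_{uu'}$ converges to a limit that does not depend on $c,\alpha_j,\alpha_j'$.

For $u\in\{y,\psi_0\}$, a term of $\mathsf S_{\beta u}$ with $l$ intermediate states is $O(t^{\max(n,r+l)}\Delta^{-l})$. The only leading term is the monotone sequence through the whole chain:
$$\mathsf S_{\beta u}=(-\Delta)^{-K}\,\mathsf B_{\beta y_1}\mathsf B_{y_1y_2}\cdots\mathsf B_{y_Ku}+o(t^{r+1/2}).$$
This term has size $t^n/\Delta^K=t^{r+1/2}$ when $u=y$. Choose the sign of the basis vector $y$ and the constants so that
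$$\mathsf S_{\beta y}=\eta(\|v\|+o(1)),\qquad
\mathsf S_{yz_j}=\eta(\sqrt2A_{y\zeta_j}+o(1)),\qquad
\mathsf S_{\psi_0z_j'}=\eta(\sqrt2A_{\psi_0\zeta_j}+o(1)).$$

All other entries are controlled by their weak monomials:

- The ratios $\mathsf S_{\beta\psi_0}/\mathsf S_{\beta y}$ and $\mathsf S_{\psi_0z_j}/\mathsf S_{yz_j}$ are $O(g_e/(g_fg_{p_{K+1}}))+o(1)=O(\mu)+o(1)$.
- The ratio $\mathsf S_{yz_j'}/\mathsf S_{\psi_0z_j'}$ is $O(\mu^5)+o(1)$.
- Entries from $z_j$ or $z_j'$ to $\beta$, or to a pair with another index, are $o(\eta)$.
- By Step 3, $\mathsf S_{\beta\beta}=O(t^{2r}/\Delta)=o(\eta)$, since $r\ge2$.
- The entry $|\mathsf S_{z_jz_j'}|$ is of exact order $\eta^{2/3}$.

The constants in $O(\mu)$ and $O(\mu^5)$ do not depend on $\mu$.

By (17), the state $(z_j+z_j')/\sqrt2$ has diagonal entry $\eta A_{\zeta_j\zeta_j}$. The state $(z_j-z_j')/\sqrt2$ has a diagonal entry of order $\eta^{2/3}$ and couplings $O(\eta)$. Eliminating the latter states changes the matrix by $O(\eta^{4/3})$.

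Let $J_0$ send $\beta,\ v/\|v\|,\ \psi,\ \zeta_j$ to $b^n,\ y,\ \psi_0,\ (z_j+z_j')/\sqrt2$, respectively. Let $J$ be $J_0$ followed by all the lifts. We have shown that
$$\mathsf KJ=\eta J_0\big(A_*+O(\mu)+o(1)\big).$$
The lifts differ from the identity by arbitrarily little if the strong couplings, then $\mu$, and then $t$ are chosen small enough. This proves property 2.

Finally, let $1\le m<n$. The matrix $\mathsf B^{(m)}$ acts on $b^m$ and on some of the $y_j$, $j\le K$, with fewer $b$ photons. When $g_b=0$ we have $\nu_b=\omega$, so removing $b$ photons does not change their diagonal entries. These entries are therefore $\Delta+O(t)$. The entries among these states are $O(t)$, and their couplings to $b^m$ are $O(t^r)$.

Eliminate these states, and let $\varphi_m$ be the total lift of $b^m$. By Step 3, $\|\mathsf K\varphi_m\|=O(t^{2r}/\Delta)=o(\eta)$. With $\varphi_0=\Omega$, this proves property 1. All couplings can be taken small enough that $\sum g_i^2\le1$. ∎
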